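\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}

\title[Repulsive entropic MMOT in polynomial time]{Entropic multi-marginal optimal transport with a repulsive cusp is solvable in time polynomial in the number of marginals}
\author{Claude}
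\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, for a large class of repulsive pairwise costs, entropic multi-marginal optimal transport does not suffer from the curse of dimensionality. The cost is the unnormalized sum $\sum_{i<j}w(x^i,x^j)$, and the $m$ marginals are arbitrary measures on $N$ points of the unit cube of $\R^d$. Examples of admissible $w$ are $-\log(a+|x-y|)$, the softened Coulomb cost $1/(a+|x-y|)$, and more generally $g(|x-y|)$ for any smooth $g$ with $g'(0)<0$. For every fixed regularization $\eta>0$, a randomized algorithm computes the optimal value within $\delta$, and samples the optimal plan within total variation $\delta$, in time polynomial in $m$, $N$ and $1/\delta$. The degree of the polynomial does not depend on $\eta$. For a subclass containing the first two examples, the algorithm is the explicit Euler scheme for the continuation ODE of Nenna and Pass, whose Hessian we prove to be polynomially conditioned in $m$. The problem becomes NP-hard if repulsion is dropped, or if $\eta$ is allowed to be polynomially small.
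\end{abstract}

\maketitle

\section{Introduction}

Given probability measures $\mu^1,\dots,\mu^m$ and a cost $c(x^1,\dots,x^m)$, multi-marginal optimal transport asks for a joint law with these marginals whose expected cost is as small as possible. A leading example comes from Density Functional Theory \cite{BDG,CFK}, where $m$ counts electrons and
\begin{equation}\label{eq:pair}
c(x^1,\dots,x^m)=\sum_{i<j}w(x^i,x^j)
\end{equation}
for a repulsive interaction $w$. In computations it is customary to add $\eta$ times an entropy to the objective \cite{BCN}.

If the marginals live on $N$ points, a plan has $N^m$ entries, and algorithms for general costs take time at least proportional to this number \cite{Aug}. Polynomial time methods are known under special structure, such as an interaction graph of bounded treewidth or a cost tensor of low rank \cite{Haasler,ABpoly}. In \eqref{eq:pair}, however, the graph is complete and $w$ typically has full rank. For equal marginals, symmetry leaves $\binom{N+m-1}{m}$ unknowns, and the unregularized problem has sparse solutions \cite{FV}. Column generation looks for these with good practical results, though without a polynomial bound \cite{FSV}. Arbitrary pairwise costs are NP-hard \cite{ABhard}.

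Nenna and Pass \cite{NP} proposed to reach \eqref{eq:pair} by continuation (see also \cite{HNP}). They start from the cost in which only the interactions with $x^1$ are present, for which the problem splits into $m-1$ two marginal problems. The remaining interactions are then switched on, and the dual potentials follow an ODE. The initial condition is cheap, but $m$ still enters exponentially in two places. The coefficients of the ODE are sums over $N^m$ configurations, and the available lower bound on the Hessian to be inverted has the form $e^{-O(m^3)/\eta}$.

Our aim is to remove both obstacles. We call $w$ \emph{repulsive} if its energy is equivalent to the square of a negative Sobolev norm. This covers the cost $-\log(0.1+|x-y|)$ of the experiments in \cite{NP}, the softened Coulomb cost $1/(1+|x-y|)$ used in \cite{CMN}, and $-|x-y|^\alpha$ for $0<\alpha<2$, in every dimension. For such $w$, arbitrary marginals and every $\eta>0$, the condition number of the Hessian in $L^2$ of the marginals is $O(m^2)$ along the whole path (Theorem \ref{thm:hessian}). Moreover, the Euler scheme with Monte Carlo coefficients solves the regularized problem to accuracy $\delta$ in
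\[
e^{C\eta^{-C}}\,(mN/\delta)^{C_0}
\]
operations, where $C_0$ is an absolute constant (Theorem \ref{thm:main}). With a larger exponent and a different outer iteration, the result extends to costs which repel only at short distance, such as $g(|x-y|)$ for any smooth $g$ with $g'(0)<0$ (Theorem \ref{thm:cusp}). We know of no earlier algorithm for these classes which is polynomial in both $m$ and $N$ for every $\eta$.

The scaling is important. The cost \eqref{eq:pair} is not divided by any power of $m$, so it has size $m^2$ while $\eta$ and $\delta$ stay fixed. Dobrushin's weak dependence condition would require $\eta$ of order $m$. The mean field approximation \cite{CFP} gives only the leading term of the value, and the optimal plan is far from a product measure (Remark \ref{rem:screening}).

The mechanism is screening. As in Ewald summation \cite{Ewald}, we split $w$ into a part $U$ of small amplitude, which carries the cusp at $x=y$, and a smooth remainder. The Gibbs measure of $U$ can be sampled quickly. Weak as it is, $U$ already keeps the variance of smooth linear statistics bounded independently of $m$. Consequently, after a suitable change of the one-body potentials, the true Gibbs measure has a density with respect to that of $U$ which is \emph{bounded independently of $m$}.

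Several ingredients come from the literature on Gibbs sampling. The Bochner identity for jump processes is due to Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Kondratiev, Kuna and Ohlerich \cite{KKO} showed that a positive definite Mayer function $1-e^{-w/\eta}$ gives a spectral gap for point processes at every activity, whereas results for general repulsive potentials need low activity \cite{MP}. Recent spectral gap criteria for point processes and spin systems are in \cite{Gobel,GSZ}. For our costs, positivity of the Mayer function fails in general when $\eta$ is small. Tilting followed by rejection sampling was used for Ising models by Koehler, Lee and Risteski \cite{KLR}, at a price exponential in the trace of the repulsive part, which here is of order $m/\eta$; see also \cite{MS} for one large repulsive eigenvalue. What we add is the splitting and the use of screening to make this price independent of $m$, together with the consequences for transport.

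The results have two limitations. They do not cover the singular Coulomb cost or its hard truncation. Also, the dependence on $1/\eta$ is exponential, so they are complexity statements, and we make no claim about practical performance. Proposition \ref{prop:hard} shows that a polynomial dependence on $1/\eta$ cannot be expected.

Section \ref{sec:setting} introduces the problem and the class of costs. Section \ref{sec:screening} proves the screening estimates and applies them to the ODE. The algorithms and the hardness results are in Section \ref{sec:algo}, and the Fourier computations are collected in an appendix.

\section{Entropic transport and repulsive costs}\label{sec:setting}

Let $X\subset[0,1]^d$ have $N\ge2$ points, let $m\geq 3$, and let $\mu^1,\dots,\mu^m$ be probability measures on $X$. They need not be equal or have full support. Let $w:X\times X\to\R$ be symmetric. For $\epsilon\in[0,1]$, the cost of \cite{NP} is
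\[
c_\epsilon=\sum_{i=2}^m w(x^1,x^i)+\epsilon\,\dot c,\qquad \dot c=\sum_{2\le i<j\le m}w(x^i,x^j),
\]
so that $c_1$ is \eqref{eq:pair}. For $\eta\in(0,1]$ we consider
\begin{equation}\label{eq:primal}
\min_{\gamma\in\Pi(\mu^1,\dots,\mu^m)}\mathcal F(\gamma),\qquad
\mathcal F(\gamma)=\sum_{\bar x\in X^m}\big(c_\epsilon(\bar x)+\eta\log\gamma_{\bar x}\big)\gamma_{\bar x},
\end{equation}
where $\Pi(\mu^1,\dots,\mu^m)$ is the set of plans with the given marginals. The unique minimizer is denoted by $\gamma^*$. Using entropy relative to $\otimes_i\mu^i$ would only add a known constant, and the case $\eta>1$ reduces to $\eta=1$ by rescaling $w$.

\subsection{Repulsive pairwise costs}

We identify kernels on $X$ with symmetric matrices, and write $Q[\sigma]=\sum_{x,y}Q(x,y)\sigma_x\sigma_y$ for a signed measure $\sigma\in\R^X$. The symbol $\preceq$ is the order of quadratic forms and $\circ$ is the entrywise product. Fix $s>d$. For $R\ge1$ let
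\[
K_R(x,y)=\int_{\R^d}\frac{e^{i\xi\cdot(x-y)}}{(R^2+|\xi|^2)^{s/2}}\,\dd\xi,
\qquad\text{so that}\qquad
K_R[\sigma]=\int_{\R^d}\frac{|\hat\sigma(\xi)|^2}{(R^2+|\xi|^2)^{s/2}}\,\dd\xi .
\]
These matrices are positive definite, and $K_1[\sigma]$ is the squared $H^{-s/2}$ norm of $\sigma$. For $s=d+1$, $K_R$ is a multiple of $R^{-1}e^{-R|x-y|}$. We say that $w$ is \emph{$(s,\Lambda)$-repulsive} if
\begin{equation}\label{eq:H}
\Lambda^{-1}K_1[\sigma]\le w[\sigma]\le\Lambda K_1[\sigma]\qquad\text{whenever }\sum_x\sigma_x=0 .
\end{equation}
Translation invariance is not required. From now on, $C$ denotes constants depending only on $d,s,\Lambda$, and $C_0$ denotes absolute constants. Both may change from line to line. The next two statements are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:examples}
The following hold with $\Lambda$ and $v$ independent of $X$.
\begin{enumerate}[(i)]
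\item For $0<\alpha<2$, the cost $-|x-y|^\alpha$ is $(d+\alpha,\Lambda)$-repulsive.
\item If $-g'(r)=\int e^{-tr}\tau(\dd t)$ for a finite nonzero positive measure $\tau$ on $[0,\infty)$, then $g(|x-y|)$ is $(d+1,\Lambda)$-repulsive. This applies to $g(r)=-\log(a+r)$, $(a+r)^{-p}$ and $e^{-ar}$, for $a,p>0$.
\item If $g\in C^\infty([0,\infty))$ and $g'(0)<0$, there is a polynomial map $v$ from $\R^d$ to a Euclidean space such that $g(|x-y|)+\langle v(x),v(y)\rangle$ is $(d+1,\Lambda)$-repulsive.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:kernels}
For every $R\ge1$:
\begin{enumerate}[(a)]
\item $R^{-s}K_1\preceq K_R\preceq K_1$;
\item $K_R\circ K_R\preceq CR^{d-s}K_R$;
\item $|\hat\sigma(\xi)|^2\le CR^sK_R[\sigma]$ for all $\sigma\in\R^X$ and $|\xi|\le R$;
\item there is $L\succeq0$ with $K_1\preceq2^{s/2}K_R+L$ and $\tr(K_R^{-1}L)\le CR^s$.
\end{enumerate}
\end{lemma}

The restriction on $\sigma$ in \eqref{eq:H} can be removed by a normalization. Fix $o\in X$ and set
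\[
\tilde w(x,y)=w(x,y)-w(x,o)-w(o,y)+w(o,o)+1 .
\]
Replacing $w$ by $\tilde w$ adds functions of single variables to $c_\epsilon$. This leaves $\gamma^*$ unchanged and shifts the value by a known constant. If $a=\sum_x\sigma_x$, then $\tilde w[\sigma]=w[\sigma-a\delta_o]+a^2$. Since $a^2\le CK_1[\sigma]$ by Lemma \ref{lem:kernels}(c), the triangle inequality for $K_1[\cdot]^{1/2}$ gives $C^{-1}K_1\preceq\tilde w\preceq CK_1$.

\section{Screening and the conditioning of the ODE}\label{sec:screening}

After this normalization and an increase of $\Lambda$, we may make the following standing assumption until the end of Section \ref{sec:euler}:
\begin{equation}\label{eq:standing}
\Lambda^{-1}K_1\preceq w\preceq\Lambda K_1 .
\end{equation}
In particular $\norm{w}_\infty\le C$.

\subsection{The ODE}

Let $\mathcal V$ be the Euclidean space of families $\phi=(\phi^2,\dots,\phi^m)$ of functions on $X$ with $\sum_a\phi^i(a)=0$, and write $\oplus\phi=\sum_{i\ge2}\phi^i(x^i)$. For $y\in X$ define a probability measure on $X^{m-1}$ by
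\[
\nu_y(x^2,\dots,x^m)=\frac1{Z_y}\exp\Big(\frac{\oplus\phi-c_\epsilon(y,x^2,\dots,x^m)}{\eta}\Big).
\]
Let $\gamma=\gamma_{\phi,\epsilon}$ be the plan in which $x^1=y$ has law $\mu^1$ and the other variables have conditional law $\nu_y$. Its marginals are denoted by $\gamma^i$. With the first potential eliminated, the dual functional is
\[
\Phi(\phi,\epsilon)=\Xi(\phi,\epsilon)-\sum_{i\ge2}\langle\phi^i,\mu^i\rangle,\qquad
\Xi(\phi,\epsilon)=\eta\sum_y\mu^1_y\log Z_y .
\]
Differentiation in $\phi$ gives $\nabla\Phi=(\gamma^i-\mu^i)_{i\ge2}$ and, for $f\in\mathcal V$,
\begin{equation}\label{eq:derivs}
\begin{split}
D^2\Phi[f]&=\frac1\eta\sum_y\mu^1_y\Var_{\nu_y}(\oplus f),\\
\langle\partial_\epsilon\nabla\Phi,f\rangle&=-\frac1\eta\sum_y\mu^1_y\Cov_{\nu_y}(\oplus f,\dot c).
\end{split}
\end{equation}
The ODE of \cite{NP}, written for distinct marginals, is
\begin{equation}\label{eq:ODE}
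D^2\Phi(\phi,\epsilon)\,\frac{\dd\phi}{\dd\epsilon}=-\partial_\epsilon\nabla\Phi(\phi,\epsilon).
\end{equation}
Its coefficients are covariances in a gas of $n=m-1$ particles at inverse temperature $\beta=\epsilon/\eta$, each particle having its own external field. In the next two subsections we study such gases for arbitrary $n$ and $0<\beta\le1/\eta$. There the particles are labelled $1,\dots,n$, and $\nn=\sum_{i}\delta_{x^i}\in\R^X$ is their occupation vector.

\subsection{Gases with a positive definite Mayer function}

The first estimate below is a version, for distinguishable particles, of the spectral gap bounds in \cite{BCDP,KKO}. The second is the screening estimate. We write $\E_i$, $\Var_i$ and $\Cov_i$ for moments conditional on all coordinates other than $x^i$.

\begin{lemma}\label{lem:bochner}
Let $J$ be positive definite with $J(a,a)\le1/4$ for all $a\in X$, let $z_1,\dots,z_n$ be positive functions on $X$, and let
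\[
\pi(x^1,\dots,x^n)\propto\prod_iz_i(x^i)\prod_{i<j}\big(1-J(x^i,x^j)\big).
\]
Then $\Var_\pi G\le2\sum_i\E_\pi\Var_iG$ for every function $G$, and $\Cov_\pi(\nn)\preceq J^{-1}$.
\end{lemma}

\begin{proof}
Write $J(a,b)=\langle u(a),u(b)\rangle$ with $u(a)=J^{1/2}\delta_a$, and let $A=1-J>0$ entrywise. Set
\[
r_i(a)=z_i(a)\prod_{l\ne i}A(a,x^l),\qquad \lambda_i=\sum_ar_i(a).
\]
These do not depend on $x^i$, and $r_i/\lambda_i$ is the conditional law of $x^i$. Let $\nabla_{i,a}F$ be the increment of $F$ when $x^i$ is replaced by $a$, and define
\[
\mathcal L_iF=\sum_ar_i(a)\nabla_{i,a}F=\lambda_i(\E_iF-F),\qquad
Y_i=\sum_ar_i(a)(\nabla_{i,a}F)\,u(a).
\]
The operator $\mathcal L=\sum_i\mathcal L_i$ satisfies
\begin{equation}\label{eq:dirichlet}
-\E[G\,\mathcal LF]=\sum_i\E[\lambda_i\Cov_i(F,G)].
\end{equation}
It is therefore self-adjoint in $L^2(\pi)$, and its kernel consists of the constants.

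For $i\ne j$, the weight $\pi(x)r_i(a)r_j(b)A(a,b)$ is invariant under each of the exchanges $x^i\leftrightarrow a$ and $x^j\leftrightarrow b$. Averaging over these exchanges gives
\[
\E\sum_{a,b}r_i(a)r_j(b)A(a,b)\nabla_{i,a}F\,\nabla_{j,b}F
=\frac14\E\sum_{a,b}r_i(a)r_j(b)A(a,b)(\nabla_{i,a}\nabla_{j,b}F)^2\ge0 .
\]
Since $A=1-J$, this says that $\E[\mathcal L_iF\,\mathcal L_jF]\ge\E\langle Y_i,Y_j\rangle$. For the diagonal terms, $\E(\mathcal L_iF)^2=\E[\lambda_i^2\Var_iF]$, while Jensen's inequality gives
\[
\E|Y_i|^2\le2\max_a|u(a)|^2\,\E[\lambda_i^2\Var_iF]\le\tfrac12\E[\lambda_i^2\Var_iF].
\]
Summing over all $i$ and $j$, with $Y=\sum_iY_i$, we obtain
\begin{equation}\label{eq:bochner}
\E(\mathcal LF)^2\ge\frac12\sum_i\E[\lambda_i^2\Var_iF]+\E|Y|^2 .
\end{equation}

Now let $G$ have mean zero and solve $-\mathcal LF=G$, so that the left side of \eqref{eq:bochner} equals $\Var G$. By \eqref{eq:dirichlet}, Cauchy--Schwarz and \eqref{eq:bochner},
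\[
\Var G=\sum_i\E[\lambda_i\Cov_i(F,G)]\le(2\Var G)^{1/2}\Big(\sum_i\E\Var_iG\Big)^{1/2}.
\]
This is the first claim.

For the second, note that $\E_iY_i=\lambda_i\Cov_i(F,u(x^i))$. Hence \eqref{eq:dirichlet} gives $\E[G\,J^{1/2}\nn]=\E Y$, and this vector has norm at most $(\Var G)^{1/2}$ by \eqref{eq:bochner}. Choosing $G=\langle e,J^{1/2}(\nn-\E\nn)\rangle$ for a unit vector $e$ yields $\Var G\le1$. Thus $J^{1/2}\Cov(\nn)J^{1/2}\preceq I$.
\end{proof}

\subsection{Splitting the interaction}

We now extract from $w$ a part to which Lemma \ref{lem:bochner} applies. Let $\Lambda'=2^{s/2}\Lambda$. For $R\ge1$ to be chosen, put
\[
Q=K_R^{-1/2}\,w\,K_R^{-1/2},\qquad U=K_R^{1/2}\min(Q,\Lambda')K_R^{1/2},\qquad B=w-U,
\]
where the minimum is applied to the eigenvalues of $Q$. Then $0\preceq B\preceq w$. For fields $h=(h^1,\dots,h^n)$, with $h^i:X\to\R$, define probability measures on $X^n$ and a random vector $S$ by
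\[
\nu^h\propto e^{\sum_ih^i(x^i)-\frac\beta2w[\nn]},\qquad
\pi^h\propto e^{\sum_ih^i(x^i)-\frac\beta2U[\nn]},\qquad
S=(\beta B)^{1/2}\nn .
\]
We call the measures $\pi^h$ \emph{reference gases}. Set also $W_a=\sum_iw(a,x^i)$ for $a\in X$. For a scalar or vector valued function $F$, let
\[
\norm{F}_*^2=\sup_h\E_{\pi^h}|F-\E_{\pi^h}F|^2 .
\]

\begin{lemma}\label{lem:split}
One can choose $R=C\eta^{-1/(s-d)}$ and $T=C\eta^{-s/(s-d)}\geq 1/\eta$ so that, for all $n$ and $0<\beta\le1/\eta$, every reference gas satisfies the hypotheses of Lemma \ref{lem:bochner}, and
\[
\Cov_{\pi^h}(\nn)\preceq\frac{2\Lambda}{\beta}K_R^{-1},\qquad \norm{S}_*^2\le T,\qquad\norm{W_a}_*^2\le T/\beta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:standing} and Lemma \ref{lem:kernels}(a) we have $Q\succeq\Lambda^{-1}I$, so $\Lambda^{-1}K_R\preceq U\preceq\Lambda'K_R$. The Schur product theorem and Lemma \ref{lem:kernels}(b) give $U\circ U\preceq\kappa U$ with $\kappa=CR^{d-s}$. It follows that $U(a,a)\le\kappa$ and, by induction, that $0\preceq U^{\circ j}\preceq\kappa^{j-1}U$ for all $j\ge1$.

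Choose $R$ so that $\kappa\le\eta/4$, and let $J(a,b)=1-e^{-\beta U(a,b)}$. Then $J(a,a)\le\beta\kappa\le1/4$, and
\[
J=\sum_{j\ge1}\frac{(-1)^{j-1}\beta^j}{j!}U^{\circ j}
\succeq\Big(1-\sum_{j\ge2}\frac{4^{1-j}}{j!}\Big)\beta U\succeq\frac\beta{2\Lambda}K_R .
\]
The terms $U(x^i,x^i)$ in $U[\nn]$ can be absorbed in the fields. Hence Lemma \ref{lem:bochner} applies and gives the covariance bound.

By Lemma \ref{lem:kernels}(d), $Q-\Lambda'I\preceq\Lambda K_R^{-1/2}LK_R^{-1/2}$. The right side is positive semidefinite, so
\[
\tr(K_R^{-1}B)=\tr(Q-\Lambda'I)_+\le\Lambda\tr(K_R^{-1}L)\le CR^s .
\]
Therefore $\norm{S}_*^2\le2\Lambda\tr(K_R^{-1}B)\le CR^s$. Finally, $K_R^{-1}\preceq\Lambda R^sw^{-1}$ by Lemma \ref{lem:kernels}(a), and $W_a=\langle w\delta_a,\nn\rangle$. This gives $\norm{W_a}_*^2\le2\Lambda^2R^sw(a,a)/\beta$.
\end{proof}

The next proposition is the central step. For $t\in\R^X$ let $\pi^{h,t}\propto e^{-\langle t,S\rangle}\pi^h$. This is again a reference gas, because $\langle t,S\rangle$ is a sum of one-body terms. Define
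\[
\Psi_h(t)=\tfrac12|t|^2+\log\E_{\pi^h}e^{-\langle t,S\rangle}.
\]
By Lemma \ref{lem:split},
\begin{equation}\label{eq:Psi}
\nabla\Psi_h(t)=t-\E_{\pi^{h,t}}S,\qquad I\preceq D^2\Psi_h\preceq(1+T)I .
\end{equation}

\begin{proposition}\label{prop:dom}
For all $h$ and $t$ we have $\nu^h\propto e^{-|S-t|^2/2}\pi^{h,t}$, and
\[
\E_{\pi^{h,t}}e^{-|S-t|^2/2}\ge\exp\Big(-\frac{T+|\nabla\Psi_h(t)|^2}2\Big).
\]
In particular, if $t$ minimizes $\Psi_h$, then $\nu^h\le e^{T/2}\pi^{h,t}$ pointwise.
\end{proposition}

\begin{proof}
Since $\beta w[\nn]=\beta U[\nn]+|S|^2$, the first statement follows by completing the square. By \eqref{eq:Psi},
\[
\E_{\pi^{h,t}}|S-t|^2\le\norm{S}_*^2+|\nabla\Psi_h(t)|^2,
\]
and Jensen's inequality gives the second.
\end{proof}

\subsection{Conditioning of the ODE}

\begin{theorem}\label{thm:hessian}
There is $P\le C\eta^{-C}$ such that, for all $\phi,f\in\mathcal V$ and $\epsilon\in[0,1]$,
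\[
\frac{e^{-P}}m\sum_{i\ge2}\Var_{\gamma^i}(f^i)\le\eta\,D^2\Phi(\phi,\epsilon)[f]\le m\sum_{i\ge2}\Var_{\gamma^i}(f^i),
\]
where $\gamma=\gamma_{\phi,\epsilon}$. Along the solution of the continuation problem, $\gamma^i=\mu^i$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:derivs} by Cauchy--Schwarz. For the lower bound we may assume $\epsilon>0$, by continuity. In this proof $P$ denotes quantities bounded by $C\eta^{-C}$, and the gas consists of the particles $x^2,\dots,x^m$.

If $\pi$ is a reference gas and $G$ is a sum of one-body terms, then every tilt of $\pi$ by $e^{\tau G}$ is a reference gas. Differentiating in $\tau$ gives, for $\pi'\propto e^G\pi$,
\begin{equation}\label{eq:tilt}
|\E_{\pi'}F-\E_\pi F|\le\norm{F}_*\norm{G}_*,\qquad
\E_\pi e^{G-\E_\pi G}\le e^{\norm{G}_*^2/2}.
\end{equation}

\emph{Step 1: the mean field depends little on $y$.} We have $\nu_y=\nu^{h_y}$ with
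\[
h_y^i(a)=\frac{\phi^i(a)-w(y,a)}\eta+\frac\beta2w(a,a).
\]
Let $t_y$ minimize $\Psi_{h_y}$ and put $\pi_y=\pi^{h_y,t_y}$. Changing $h_y$ to $h_{y'}$ is a tilt by $G_0=(W_y-W_{y'})/\eta$, and $\norm{G_0}_*\le P/\sqrt\beta$. By \eqref{eq:Psi} and \eqref{eq:tilt},
\[
|t_y-t_{y'}|\le|\nabla\Psi_{h_{y'}}(t_y)|
=|\nabla\Psi_{h_{y'}}(t_y)-\nabla\Psi_{h_y}(t_y)|\le\norm{S}_*\norm{G_0}_*\le P/\sqrt\beta .
\]
Thus $\pi_{y'}$ is the tilt of $\pi_y$ by $G=G_0+\langle t_y-t_{y'},S\rangle$, where $\norm{G}_*\le P/\sqrt\beta$. As $\norm{\beta W_a}_*\le\sqrt{\beta T}$, the powers of $\beta$ cancel in \eqref{eq:tilt}, and
\[
|\E_{\pi_y}\beta W_a-\E_{\pi_{y'}}\beta W_a|\le P .
\]

\emph{Step 2: the field acting on one particle has bounded fluctuations.} Fix $i\ge2$ and $y_0\in X$, and set
\[
V(a)=\frac{w(x^1,a)}\eta+\beta\sum_{l\ne1,i}w(a,x^l)-\E_{\pi_{y_0}}\beta W_a .
\]
By Step 1, on $\{x^1=y\}$ this differs from $\beta W_a-\E_{\pi_y}\beta W_a$ by at most $P$. The inequality $\nu_y\le e^{T/2}\pi_y$ and the second bound in \eqref{eq:tilt} now give
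\begin{equation}\label{eq:expmom}
\E_\gamma e^{\tau V(a)}\le e^P\qquad\text{for all }a\in X,\ |\tau|\le2 .
\end{equation}

\emph{Step 3: conditional variances.} Under $\gamma$, the law of $x^i$ given all other coordinates is
\[
p(a)=\frac{q(a)e^{-V(a)}}{\sum_bq(b)e^{-V(b)}}
\]
for a deterministic positive probability vector $q$. Jensen's inequality, Cauchy--Schwarz and \eqref{eq:expmom} give
\[
\gamma^i(a)=\E p(a)\le q(a)\sum_bq(b)\,\E e^{V(b)-V(a)}\le e^Pq(a)
\]
and
\[
\E\log\frac{p(a)}{q(a)}\ge-\E V(a)-\log\sum_bq(b)\,\E e^{-V(b)}\ge-P .
\]
Using Jensen's inequality once more, $\E[p(a)p(b)]\ge e^{-2P}q(a)q(b)\ge e^{-4P}\gamma^i(a)\gamma^i(b)$. Consequently
\[
\eta D^2\Phi[f]\ge\E_\gamma\Var_i(\oplus f)
=\frac12\sum_{a,b}\E[p(a)p(b)]\big(f^i(a)-f^i(b)\big)^2\ge e^{-4P}\Var_{\gamma^i}(f^i).
\]
Averaging over $i$ completes the proof.
\end{proof}

\begin{remark}[Screening]\label{rem:screening}
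Let $\epsilon=1$ and $\psi\in H^{s/2}(\R^d)$. Lemma \ref{lem:split} and Proposition \ref{prop:dom} show that the variance of $\sum_i\psi(x^i)$ under any $\nu^h$ is at most $e^{CT}\norm{\psi}_{H^{s/2}}^2$, whatever the number of particles. For independent particles it would grow linearly. Taking $f^i=\psi$ for all $i$, up to constants, also shows that the factor $1/m$ in Theorem \ref{thm:hessian} cannot be improved.
\end{remark}

\section{Algorithm and complexity}\label{sec:algo}

We count operations in real arithmetic, including elementary functions and uniform random numbers. The matrices $U$ and $B^{1/2}$ are computed once from $w$ and $K_R$, by spectral decompositions of $N\times N$ matrices. This preprocessing does not involve $m$.

\subsection{Sampling and the Euler scheme}\label{sec:euler}

\begin{proposition}\label{prop:sampler}
For $n\le m$, $0\le\beta\le1/\eta$ and $0<\zeta<1/2$, one can draw a sample whose law is within total variation $\zeta$ of $\nu^h$ in $e^{CT}\big(mN(1+\norm{h}_\infty)/\zeta\big)^{C_0}$ operations.
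\end{proposition}

\begin{proof}
For $\beta=0$ the measure is a product, so let $\beta>0$.

First consider a reference gas $\pi=\pi^h$, and the Markov chain which resamples a uniformly chosen coordinate from its conditional law. Its transition operator is an average of orthogonal projections, and its spectral gap is at least $1/(2n)$ by Lemma \ref{lem:bochner}. After $k$ steps it is within $(\min\pi)^{-1/2}e^{-k/(2n)}$ of $\pi$ in total variation. Since
\[
\log(1/\min\pi)\le n\log N+2n\norm{h}_\infty+n^2,
\]
reference gases can be sampled in polynomial time, with logarithmic dependence on the accuracy.

Next we locate the minimizer $t^*$ of $\Psi_h$. We have $\norm{S}_\infty\le Cn/\sqrt\eta$, and $|t^*|\le\norm{S}_\infty$ by \eqref{eq:Psi}. Starting from $t=0$, iterate
\[
t\leftarrow t-\frac{t-\widehat S}{1+T},
\]
where $\widehat S$ is an empirical mean within $\frac1{2(1+T)}$ of $\E_{\pi^{h,t}}S$. By Hoeffding's inequality, polynomially many samples achieve this with high probability. The iterates satisfy $|t|\le\norm{S}_\infty$, so the fields of $\pi^{h,t}$ remain polynomially bounded. By \eqref{eq:Psi}, a step multiplies $|t-t^*|$ by at most $1-\frac1{1+T}$ and adds at most $\frac1{2(1+T)^2}$. After $O(T\log(2+T\norm{S}_\infty))$ steps, $|t-t^*|\le\frac1{1+T}$ and hence $|\nabla\Psi_h(t)|\le1$.

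Finally, draw from $\pi^{h,t}$ and accept with probability $e^{-|S-t|^2/2}$. By Proposition \ref{prop:dom}, an accepted sample has law $\nu^h$, and each trial succeeds with probability at least $e^{-(T+1)/2}$. We stop after at most $\lceil e^{(T+1)/2}\log(2/\zeta)\rceil$ trials. The errors of the approximate reference samples and the failure probabilities of the empirical means add up, and their sum can be made smaller than $\zeta/2$ within the stated time.
\end{proof}

We say that an algorithm \emph{solves \eqref{eq:primal} to accuracy $\delta$} in a given time if, with probability at least $1-\delta$, it returns within that time
\begin{enumerate}[(1)]
\item a number within $\delta$ of $\mathcal F(\gamma^*)$;
\item potentials $\phi$ such that $\gamma_{\phi,\epsilon}$ is within total variation $\delta$ of $\gamma^*$;
\item a procedure which, within the same time per sample, draws from a law within total variation $\delta$ of $\gamma^*$.
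\end{enumerate}

To avoid any dependence on the smallest masses, fix a small $\theta>0$ and put $\tilde\mu^i=(1-\theta)\mu^i+\theta/N$ for $i\ge2$. Let $\tilde\Phi$ be the dual functional for these marginals. It differs from $\Phi$ by a linear term, so it leads to the same ODE \eqref{eq:ODE}. Put $\rho=\theta/(2N)$. The next lemma uses nothing about $w$ except the bound $\norm{w}_\infty\le C$.

\begin{lemma}\label{lem:post}
Let $0<\delta<1/2$ and $\theta=C^{-1}(\eta\delta/(mN))^{C_0}$, with large enough constants. Suppose that $|\nabla\tilde\Phi(\phi,\epsilon)|\le\rho$, and let $\gamma=\gamma_{\phi,\epsilon}$. Then $\gamma^i\ge\rho$ for $i\ge2$, and $\norm{\phi}_\infty\le Cm+\log(1/\rho)$. Moreover $\gamma$ is within total variation $\delta/2$ of $\gamma^*$, and
\[
\mathcal D=\eta\sum_y\mu_y^1\log\mu_y^1-\Phi(\phi,\epsilon)
\]
is within $\delta/2$ of $\mathcal F(\gamma^*)$.
\end{lemma}

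\begin{proof}
The first claim holds because $\tilde\mu^i\ge2\rho$. The second then follows from
\[
\gamma^i(a)/\gamma^i(b)\ge\exp\big((\phi^i(a)-\phi^i(b)-2m\norm{w}_\infty)/\eta\big).
\]
Next, $\sum_i\norm{\gamma^i-\mu^i}_1\le\tau:=3m\theta$. Apply to each coordinate a Markov kernel which sends $\gamma^i$ to $\mu^i$ and moves as little mass as possible. This produces $\hat\gamma\in\Pi(\mu^1,\dots,\mu^m)$ with $\norm{\hat\gamma-\gamma}_1\le\tau$. The entropies of two laws on $X^m$ at $\ell^1$ distance at most $\tau\le1/2$ differ by at most $\tau\log(N^m/\tau)$ \cite[Theorem 17.3.3]{CT}. Hence
\[
\mathcal F(\gamma^*)\le\mathcal F(\hat\gamma)\le\mathcal F(\gamma)+\tau\norm{c_\epsilon}_\infty+\tau\log(N^m/\tau).
\]
For any plan $\gamma'$ with first marginal $\mu^1$, the formula for $\gamma$ gives
\[
\mathcal F(\gamma')=\mathcal D+\eta\,\mathrm{KL}(\gamma'|\gamma)+\sum_{i\ge2}\langle\phi^i,(\gamma')^i-\mu^i\rangle .
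\]
Using this for $\gamma'=\gamma^*$ and $\gamma'=\gamma$, we find
\[
0\le\eta\,\mathrm{KL}(\gamma^*|\gamma)=\mathcal F(\gamma^*)-\mathcal D
\le\tau\big(\norm{\phi}_\infty+\norm{c_\epsilon}_\infty+\log(N^m/\tau)\big).
\]
The right side is at most $\eta\delta^2/2$ by the choice of $\theta$. Pinsker's inequality finishes the proof.
\end{proof}

Algorithm \ref{algo} is the Euler scheme of \cite{NP}, with the sums over configurations replaced by sample averages.

\begin{algorithm}
\caption{Euler continuation with $\ell$ steps of size $\Delta=\epsilon/\ell$}\label{algo}
\begin{algorithmic}[1]
\Require $\phi_0\in\mathcal V$ with $|\nabla\tilde\Phi(\phi_0,0)|\le\rho/3$
\For{$k=0,\dots,\ell-1$}
\State Sample the laws $\nu_y$ at $(\phi_k,k\Delta)$ by Proposition \ref{prop:sampler}
\State Estimate $D^2\Phi$ by $D_k$ and $-\partial_\epsilon\nabla\Phi$ by $b_k$, within $\zeta$, using \eqref{eq:derivs}
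\State Solve $D_kz_k=b_k$ in $\mathcal V$
\State $\phi_{k+1}=\phi_k+\Delta z_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $w$ be $(s,\Lambda)$-repulsive and let $\mu^1,\dots,\mu^m$ be arbitrary. For all $\eta\in(0,1]$, $\epsilon\in[0,1]$ and $\delta\in(0,1/2)$, Algorithm \ref{algo} with suitable $\ell$ and $\zeta$, followed by sampling, solves \eqref{eq:primal} to accuracy $\delta$ in
\[
e^{C\eta^{-C}}(mN/\delta)^{C_0}
\]
operations. Here $C$ depends only on $d,s,\Lambda$, and $C_0$ is absolute.
\end{theorem}

\begin{proof}
Call a quantity \emph{moderate} if it obeys a bound of the stated form. Take $\theta$ as in Lemma \ref{lem:post}, so that $1/\rho$ is moderate.

At $\epsilon=0$ the measures $\nu_y$ are products, and $\tilde\Phi$ is a sum of $m-1$ two marginal dual functionals. For each of them, Sinkhorn's algorithm converges linearly in Hilbert's projective metric, with ratio at most $1-e^{-C/\eta}$ \cite{FL}. This gives $\phi_0$ at moderate cost.

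The derivatives of $\tilde\Phi$ of order $j=2,3$ in unit directions of $\mathcal V\times\R$ are $\eta^{1-j}$ times averaged cumulants of variables bounded by $Cm^2$. They are therefore bounded everywhere by $M=Cm^6/\eta^2$. Wherever $|\nabla\tilde\Phi|\le\rho$ we have $\gamma^i\ge\rho$, and so $\Var_{\gamma^i}(f^i)\ge\rho|f^i|^2$ for $f\in\mathcal V$. At such points Theorem \ref{thm:hessian} gives
\[
D^2\Phi\succeq\lambda I,\qquad\lambda=\rho e^{-P}/m .
\]
Set $\Gamma=1+2(M+1)/\lambda$, and choose
\[
\zeta=\min\Big(\frac\lambda2,\frac\rho{3\Gamma}\Big),\qquad\ell=\Big\lceil\frac{3M\Gamma^2}\rho\Big\rceil .
\]
Both $1/\zeta$ and $\ell$ are moderate.

Let $g_k=\nabla\tilde\Phi(\phi_k,k\Delta)$ and suppose that $|g_k|\le\rho$. By Lemma \ref{lem:post}, the fields at step $k$ are moderate. The covariances in \eqref{eq:derivs} can be estimated by repeatedly drawing $y$ from $\mu^1$ and two independent samples from $\nu_y$. By Proposition \ref{prop:sampler} and Hoeffding's inequality, accuracy $\zeta$ in operator norm and Euclidean norm is reached at moderate cost, with failure probability at most $\delta/(2\ell)$.

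When this succeeds, $\norm{D_k^{-1}}\le2/\lambda$, so $1+|z_k|\le\Gamma$ and $|D^2\Phi\,z_k+\partial_\epsilon\nabla\Phi|\le\zeta\Gamma$. Taylor's formula gives
\[
|g_{k+1}-g_k|\le\Delta\zeta\Gamma+M\Delta^2\Gamma^2\le\frac{2\rho}{3\ell}.
\]
Since $|g_0|\le\rho/3$, induction shows that $|g_k|\le\rho$ for all $k\le\ell$, with probability at least $1-\delta/2$.

Lemma \ref{lem:post} now applies to $\phi=\phi_\ell$ and gives the potentials, and Proposition \ref{prop:sampler} gives the sampling procedure. It remains to compute $\mathcal D$, that is $\Xi(\phi,\epsilon)$, within $\delta/2$. We have
\begin{equation}\label{eq:value}
\Xi(\phi,\epsilon)=\Xi(\phi,0)-\int_0^\epsilon\E_{\gamma_{\phi,\tau}}[\dot c]\,\dd\tau .
\end{equation}
The first term is explicit, since $Z_y$ factorizes at $\epsilon=0$. The integral is estimated by drawing $\tau$ uniformly and sampling $\gamma_{\phi,\tau}$. As $|\dot c|\le Cm^2$, a moderate number of samples suffices, with failure probability at most $\delta/2$.
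\end{proof}

\subsection{Costs which repel only at short distance}

Finitely many attractive modes can be handled by Gaussian linearization, as in \cite{KLR}. Theorem \ref{thm:hessian} is no longer available, so we use gradient descent in place of continuation.

\begin{theorem}\label{thm:cusp}
Suppose that $w_+(x,y)=w(x,y)+\langle v(x),v(y)\rangle$ is $(s,\Lambda)$-repulsive, where $v:X\to\R^r$ and $|v|\le\Lambda$. Then, for arbitrary marginals, \eqref{eq:primal} can be solved to accuracy $\delta$ in
\[
\exp\big(C\eta^{-s/(s-d)}\big)\,(mN/\delta)^{C_0(r+1)}
\]
operations, where $C$ may also depend on $r$. In particular, if $w=g(|x-y|)$ with $g$ smooth on $[0,\infty)$ and $g'(0)<0$, the time is $\exp(C\eta^{-d-1})(mN/\delta)^C$, with $C$ depending only on $g$ and $d$.
\end{theorem}

\begin{proof}
Normalize $w_+$ to satisfy \eqref{eq:standing}. Then $\norm{w}_\infty\le C$.

We first construct a sampler. Let $Y=\sqrt\beta\sum_iv(x^i)$, so that $|Y|\le\Lambda m/\sqrt\eta$ and $\nu^h\propto e^{|Y|^2/2}\nu_+^h$, where $\nu_+^h$ is the gas with interaction $w_+$. In the identity
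\[
e^{|Y|^2/2}=(2\pi)^{-r/2}\int_{\R^r}e^{-|p|^2/2+\langle p,Y\rangle}\,\dd p,
\]
replace the integral by a Riemann sum over a finite cubic grid. The ratio of the integrand to the left side is $e^{-|p-Y|^2/2}$. Hence $(Cm/(\eta\zeta))^{C_0r}$ nodes give relative error at most $\zeta$ for all possible $Y$.

It follows that $\nu^h$ is within total variation $O(\zeta)$ of a mixture of the measures $\nu_p\propto e^{\langle p,Y\rangle}\nu_+^h$. The weight of the node $p$ is proportional to
\[
e^{-|p|^2/2}\,\E_{\nu_+^h}e^{\langle p,Y\rangle}
=\exp\Big(-\frac{|p|^2}2+\int_0^1\E_{\nu_{\tau p}}\langle p,Y\rangle\,\dd\tau\Big).
\]
Proposition \ref{prop:sampler} samples every $\nu_{\tau p}$. We can therefore estimate all the exponents within $\zeta$ and then sample the mixture. This extends Proposition \ref{prop:sampler} to $w$, with exponent $C_0(r+1)$.

With this sampler, estimate $\nabla\tilde\Phi(\phi,\epsilon)$ by $\hat g\in\mathcal V$ within $\rho/4$, starting at $\phi=0$. Stop if $|\hat g|\le3\rho/4$. Otherwise replace $\phi$ by $\phi-\hat g/M$, with $M$ as in the previous proof. Such a step lowers $\tilde\Phi$ by at least $|\hat g|^2/(6M)\ge\rho^2/(11M)$. Since $\tilde\Phi\ge-\norm{c_\epsilon}_\infty$ and $\tilde\Phi(0,\epsilon)\le\norm{c_\epsilon}_\infty+m\log N$, the number of steps and the size of the iterates are polynomial in $m,N,1/\eta,1/\delta$. At termination $|\nabla\tilde\Phi|\le\rho$, and we conclude by Lemma \ref{lem:post} and \eqref{eq:value}.

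The only factor which is not polynomial in $1/\eta$ is $e^{CT}$. The last assertion follows from Proposition \ref{prop:examples}(iii).
\end{proof}

\subsection{Hardness}

The following reduction from Max-Cut, in the spirit of \cite{ABhard}, shows that both repulsion and regularization are needed.

\begin{proposition}\label{prop:hard}
Let $d=1$, $s=2$ and $\epsilon=1$, let $\Lambda$ be a large absolute constant, and regard $w$ as part of the input. Computing $\mathcal F(\gamma^*)$ within $\delta$ is NP-hard in each of the following cases:
\begin{enumerate}[(i)]
\item $w$ is $(2,\Lambda)$-repulsive and $\eta=\delta=1/(20m^3)$;
\item $\eta=\delta=1$, and \eqref{eq:H} is weakened to $|w[\sigma]|\le\Lambda K_1[\sigma]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A$ be the adjacency matrix of a graph with $k$ vertices and maximum cut $\mathrm{mc}$. Put $X=\{0,1/k,\dots,1\}$ and $I_a=[\frac{a-1}k,\frac ak]$. Let $\psi_a(x)$ be the length of $[0,x]\cap I_a$, and define
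\[
w_A(x,y)=\sum_{a,b}A_{ab}\psi_a(x)\psi_b(y),\qquad w_0(x,y)=-|x-y|.
\]
If $\sigma$ has zero mass and distribution function $F$, then $w_0[\sigma]=2\int F^2$, while
\[
|w_A[\sigma]|\le k\sum_a\Big(\int_{I_a}F\Big)^2\le\int F^2 .
\]
By Proposition \ref{prop:examples}(i), $w_0+w_A$ is admissible in (i) and $w_A$ is admissible in (ii).

For each $a$, take $p$ marginals equal to the uniform law on the two endpoints of $I_a$, so that $m=pk$. Encode the endpoints by $\pm1$, and let $\Sigma_a\in[-p,p]$ be the sum of the signs of the particles of type $a$. Up to functions of single variables, the total $w_A$ cost is
\[
\frac1{4k^2}\sum_{a<b}A_{ab}\Sigma_a\Sigma_b .
\]
This is multilinear, so it is minimized at a configuration with all $\Sigma_a=\pm p$. That configuration and its opposite, with equal weights, form an admissible plan. The unregularized value is thus a known constant minus $\frac{p^2}{2k^2}\mathrm{mc}$. The entropy changes it by at most $\eta m$, so $\mathrm{mc}$ is determined once $\eta m+2\delta<p^2/(2k^2)$.

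For (ii), take $w=w_A$ and $p=8k^3$. For (i), take $w=w_0+w_A$ and $p=1$. The particles are then ordered, so $w_0$ contributes only functions of single variables.
\end{proof}

\begin{remark}[Dependence on the regularization]
By (i), a factor polynomial in $1/\eta$ in Theorem \ref{thm:main} would solve Max-Cut in randomized polynomial time. Even a factor $\exp(\eta^{-o(1)})$ would solve it in time $\exp(k^{o(1)})$. We do not know the best power of $1/\eta$ in the exponent.
\end{remark}

\appendix

\section{Fourier estimates}\label{app}

Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $[0,1]^d$. For smooth $f$, Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{eq:test}
\Big|\sum_xf(x)\sigma_x\Big|^2\le CK_R[\sigma]\int|\widehat{\chi f}(\omega)|^2(R^2+|\omega|^2)^{s/2}\,\dd\omega .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:kernels}]
Let $k_R(\xi)=(R^2+|\xi|^2)^{-s/2}$. Part (a) follows from $R^{-s}k_1\le k_R\le k_1$.

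The kernel $K_R\circ K_R$ has spectral density $k_R*k_R$. For any $\omega$, one of $|\omega|$ and $|\xi-\omega|$ is at least $|\xi|/2$. Hence
\[
k_R*k_R(\xi)\le2k_R(\xi/2)\int k_R\le CR^{d-s}k_R(\xi),
\]
which is (b).

For (c), take $f(x)=e^{-i\xi\cdot x}$ in \eqref{eq:test}. Then $\widehat{\chi f}$ is a translate of $\hat\chi$ by a vector of length at most $R$, and the integral is at most $CR^s$.

For (d), let $L[\sigma]=\int_{|\xi|\le R}|\hat\sigma|^2k_1\,\dd\xi$. Since $k_1\le2^{s/2}k_R$ for $|\xi|\ge R$, we have $K_1\preceq2^{s/2}K_R+L$. For $|\xi|\le R$, the form $\sigma\mapsto|\hat\sigma(\xi)|^2$ has rank at most two and is bounded by $CR^sK_R$. Its trace relative to $K_R$ is therefore at most $CR^s$. Integrating against $k_1\in L^1(\R^d)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Let $\sigma$ have zero mass. The constants in this proof may depend on $\alpha$ or $g$, but not on $X$.

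(i) The energy of $-|x-y|^\alpha$ is $c_{d,\alpha}\int|\hat\sigma|^2|\xi|^{-d-\alpha}\dd\xi$ with $c_{d,\alpha}>0$. The lower bound in \eqref{eq:H} is immediate, as is the upper bound for the part $|\xi|\ge1$. For $|\xi|\le1$, apply \eqref{eq:test} to $f=e^{-i\xi\cdot x}-1$ to get $|\hat\sigma(\xi)|^2\le C|\xi|^2K_1[\sigma]$. The remaining integral converges because $\alpha<2$.

(ii) We have $g(r)=g(0)+\int t^{-1}(e^{-tr}-1)\,\tau(\dd t)$, where the integrand is read as $-r$ at $t=0$. The Fourier transform of $e^{-t|x|}$ then gives
\[
w[\sigma]=c_{d,1}\iint\frac{|\hat\sigma(\xi)|^2}{(t^2+|\xi|^2)^{(d+1)/2}}\,\dd\xi\,\tau(\dd t).
\]
The lower bound follows from $t^2+|\xi|^2\le(1+t^2)(1+|\xi|^2)$. The upper bound follows from (i) on replacing $t$ by $0$.

(iii) Multiply $g(|x|)$ by a smooth radial cutoff equal to $1$ on $[-1,1]^d$, and expand $g$ at $0$ to high order. Even powers of $|x|$ are smooth and odd powers are homogeneous. The Fourier transform of the product is therefore bounded and, at infinity, asymptotic to a positive multiple of $-g'(0)|\xi|^{-d-1}$. Hence, with $s=d+1$, there are $c,C_1,R_0>0$ such that
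\[
2cK_1[\sigma]-C_1\int_{|\xi|\le R_0}|\hat\sigma|^2\,\dd\xi\le w[\sigma]\le C_1K_1[\sigma].
\]
The Taylor polynomials of $x\mapsto e^{-i\xi\cdot x}$ converge with all derivatives on the support of $\chi$, uniformly for $|\xi|\le R_0$. Applying \eqref{eq:test} to the remainder, we find a degree $p$ and a constant $C_2$ such that
\[
C_1\int_{|\xi|\le R_0}|\hat\sigma|^2\,\dd\xi\le cK_1[\sigma]+C_2\sum_{|j|\le p}\Big(\sum_xx^j\sigma_x\Big)^2,
\]
where $j$ runs over multi-indices. Take $v(x)=\sqrt{C_2}\,(x^j)_{|j|\le p}$. The lower bound in \eqref{eq:H} follows from the last two displays, and the upper bound from \eqref{eq:test} applied to the monomials.
\end{proof}

\end{document}
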